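\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}

\begin{document}

\title{The order of semi-smoothness of the projection onto\\ a typical generalized simplicial cone}
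\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized simplicial cone is a linear image of a symmetric cone. Quadratic estimates for semi-smooth Newton methods over such a cone rest on strong semi-smoothness of its projection, which is known to fail for some specially constructed mappings. We show that failure is typical and exponentially severe. Let $M$ be a Gaussian linear mapping on the $n\times n$ symmetric matrices with a kernel of dimension $k\ge1$. With probability $1-O(e^{-cn})$, either $M$ maps the semidefinite cone onto the whole space, or the projection onto the image has order of semi-smoothness at most $2^{-c\min\{k,n^{1/3}\}}$. The cause is that a typical spectrahedron has a linear objective with an exponentially large H\"older growth exponent. For $k=O(n)$ the worst such exponent is $2^{\Theta(\min\{k,\sqrt n\})}$. For $k\le\sqrt n-2$ it is exactly $2^{k+1}$, the largest value that any mapping allows. Exponential lower bounds also hold for almost every mapping whose spectrahedron contains a matrix of sufficiently low rank.
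\end{abstract}

\section{Introduction}

We consider the conic programming problem
\begin{equation}\label{problem}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & x\in\C:=M\sym^n_+,
\end{array}
\end{equation}
where $f$ is smooth, $\sym^n_+$ is the positive semidefinite cone, and $M:\sym^n\to\R^m$ is a surjective linear mapping for which $\C$ is closed. Linear images of symmetric cones are called \emph{generalized simplicial cones} by Armijo, Bello-Cruz and Haeser \cite{ABH}. The stationary points of \eqref{problem} are the projections of the solutions of Robinson's normal equation \cite{Rob}
\begin{equation}\label{normal}
\nabla f(\Pi_\C(z))-\Pi_\C(z)+z=0.
\end{equation}
The local analysis of the semi-smooth Newton method \cite{QS} for \eqref{normal} relies on an estimate
\begin{equation}\label{order}
\Pi_\C(z)-\Pi_\C(\bar z)-V(z-\bar z)=O(\|z-\bar z\|^{1+\gamma}),\qquad z\to\bar z,\quad V\in\partial_C\Pi_\C(z),
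\end{equation}
where $\partial_C$ is the Clarke generalized Jacobian. We write $\gamma(\C)$ for the supremum of the $\gamma\in[0,1]$ for which \eqref{order} holds at every $\bar z$. Strong semi-smoothness is the case $\gamma=1$, and it yields quadratic convergence.

Strong semi-smoothness holds for symmetric cones \cite{SS} and for slices of a second-order cone \cite{WX}. It is preserved by injective mappings \cite[Lem.~2.2]{CMS}, which covers circular cones. For any $M$, \eqref{order} holds with some $\gamma>0$ at each point, since $\Pi_\C$ is semialgebraic \cite{BDL}. In \cite[Thm.~2.11]{ABH}, strong semi-smoothness is asserted also when $M$ has a kernel. That assertion is not correct: Chen, Ma and Sun \cite{CMS} constructed slices of $\sym_+^{4j-2}$ with order at most $1/(2^j-1)$, and Moreau's decomposition transfers this bound to the dual cones, which are linear images of semidefinite cones. They asked which slices have a strongly semi-smooth projection. Their examples are very sparse, and leave open the natural repair that the assertion holds for generic $M$.

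Experience with semidefinite programming supports this hope. Generic programs are nondegenerate and strictly complementary \cite{AHO}, and the mappings with nonclosed image lie in a hypersurface \cite{JS}. Exponentially weak error bounds, which are governed by the singularity degree \cite{Sturm}, are known from structured instances; see \cite{Pat26} for a recent discussion. However, $\gamma(\C)$ involves every point $\bar z$, and so every linear objective on the spectrahedral cone $\C^*$. Genericity of the constraints need not control the worst objective.

In this paper we show that it does not. Let $k=\dim\Ker(M)$, and let $\kappa$ be the worst H\"older growth exponent of a linear objective on $\C^*$ (Definition~\ref{def_kappa}), so that $\kappa\le2$ under quadratic growth. We prove that $\gamma(\C)\le1/(\kappa-1)$. Our main result (Theorem~\ref{main}) is that for Gaussian $M$ and every $k\ge1$, with overwhelming probability, either $\C=\R^m$ or
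\begin{equation}\label{summary}
c\min\{k,\,n^{1/2},\,n^{2/3}k^{-1/6}\}\ \le\ \log_2\kappa\ \le\ \min\{k+1,\,6\sqrt n+7\}.
\end{equation}
The two sides agree up to a constant factor for $k=O(n)$, and the left side is always at least $c\min\{k,n^{1/3}\}$. Thus a large random mapping gives a strongly semi-smooth projection only in the two trivial cases, when it is injective or when $\C$ is the whole space. By Sturm's error bound, the left side of \eqref{summary} also bounds from below the singularity degree of some optimal face of a typical spectrahedron.

Randomness is used only to find a feasible matrix of low rank. The lower bounds hold for \emph{almost every} $M$ that admits such a matrix (Theorems~\ref{small} and~\ref{large}), so they cannot be avoided by perturbing the data within an open set of such mappings. Without any rank hypothesis, $\gamma(\C)\le1/3$ for almost every $M$ with $1\le k\le(n-3)^2/18$ and $\C\ne\R^m$ (Corollary~\ref{third}).

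The configurations that we locate are modelled on Sturm's example \cite{Sturm} and Pataki's normal forms \cite{Pat17}. The new step is to show that subspaces containing them are dense in a large set, after which semialgebraicity turns density into full measure. For large $k$, density requires real solutions of a bilinear system. We obtain them from a characteristic class. Over $\mathbb C$ such classes were used for quiver representations in \cite{CB}, and the device of doubling dimensions to pass to $\R$ comes from real enumerative geometry \cite{FM,FK,OT}.

Section~\ref{sec_prelim} collects the tools and relates $\gamma(\C)$ to $\kappa$. Section~\ref{sec_generic} proves lower and upper bounds on $\kappa$ for almost every mapping. Section~\ref{sec_gauss} treats Gaussian mappings and draws the consequence for the Newton step.

\section{Preliminaries}\label{sec_prelim}

We equip $\sym^n$ with the trace inner product and set $T_j:=j(j+1)/2$. For vectors $u,v$ let $u\vee v:=uv^T+vu^T$. For subspaces $U,V\subset\R^n$ let $U\vee V$ be the span of all $u\vee v$ with $u\in U$, $v\in V$, and let $\sym(U):=U\vee U$. The orthogonal projector onto $U$ is $P_U$. For a subspace $L\subset\sym^n$ we write $L_+:=L\cap\sym^n_+$.

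Throughout, $1\le k<T_n$, $m=T_n-k$, and $\G$ is the Grassmannian of subspaces of $\sym^n$ of codimension $k$. To $M$ we associate
\[
L:=\Ima(M^*)=\Ker(M)^\perp\in\G .
\]
Then $M^*$ maps $\C^*$ isomorphically onto $L_+$. A property of $L$ holds for almost every $M$ exactly when it holds almost everywhere in $\G$. If $M$ is standard Gaussian, then $L$ is uniform in $\G$. We denote by $r$ the largest integer with $T_r\le k$; thus $1\le r<n$ and $r\le\sqrt{2k}$.

A \emph{reduction sequence} for $L$ starting at a subspace $W_0\subset\R^n$ consists of subspaces $W_0\supsetneq\dots\supsetneq W_\sigma$ and matrices $A_1,\dots,A_\sigma\in L^\perp$ with two properties. The quadratic form of $A_i$ on $W_{i-1}$ is positive semidefinite with null space $W_i$, and $L_+$ contains a matrix with range $W_\sigma$. Such sequences exist by facial reduction \cite{BW}. The $A_i$ are linearly independent, since $A_i$ is orthogonal to $\sym(W_i)$ but not to $\sym(W_{i-1})$.

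We use four known results.

\begin{theorem}[H\"older error bound; {\cite[Thm.~3.3]{Sturm}}]\label{sturm}
If a subspace $L$ has a reduction sequence of length $\sigma$ starting at $\R^n$, then there is $\beta>0$ such that $\dist(X,L_+)\le\beta\dist(X,L)^{2^{-\sigma}}$ for all $X\in\sym^n_+$ with $\|X\|\le1$.
\end{theorem}

\begin{theorem}[Rank bound; \cite{Bar}]\label{barvinok}
Let $1\le j\le n-2$. If an affine subspace of $\sym^n$ of codimension at most $T_{j+1}$ meets $\sym^n_+$ in a nonempty bounded set, then this set contains a matrix of rank at most $j$.
\end{theorem}

\begin{theorem}[Frontier of a semialgebraic set; {\cite[Prop.~2.8.13]{BCR}}]\label{frontier}
If $\B\subset\G$ is semialgebraic, then $\overline\B\setminus\B$ has smaller dimension than $\G$, and hence measure zero.
\end{theorem}

\begin{theorem}[Escape through a mesh; \cite{Gordon}, see also {\cite[Sec.~3]{CRPW}}]\label{gordon}
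Let $\mathcal D$ be a closed cone, not necessarily convex, in a Euclidean space. Let $\omega(\mathcal D):=\mathbb E\max\{\langle G,Y\rangle:Y\in\mathcal D,\ \|Y\|\le1\}$, where $G$ is standard Gaussian. If $\sqrt{j-1}\ge\omega(\mathcal D)$, then a uniform subspace of codimension $j$ meets $\mathcal D\setminus\{0\}$ with probability at most $\exp\bigl(-\tfrac12(\sqrt{j-1}-\omega(\mathcal D))^2\bigr)$.
\end{theorem}

\subsection{Generalized simplicial cones and growth exponents}

Closedness causes no difficulty for generic mappings.

\begin{lemma}[Generic alternative]\label{alternative}
For almost every $M$, either $L_+=\{0\}$ and $\C=\R^m$, or $L$ contains a positive definite matrix and $\C$ is closed and pointed.
\end{lemma}

\begin{proof}
The subspaces containing a positive definite matrix form a semialgebraic set whose closure contains every $L$ with $L_+\ne\{0\}$. By Theorem~\ref{frontier}, almost every such $L$ belongs to that set. In that case $\Ker(M)\cap\sym^n_+=\{0\}$, so $\C$ is pointed, and it is closed by \cite[Thm.~9.1]{Rock}. If $L_+=\{0\}$, then $\C^*=\{0\}$, so the convex set $\C$ is dense and equals $\R^m$.
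\end{proof}

\begin{definition}[Growth exponent]\label{def_kappa}
The number $\kappa(L)$ is the infimum of the $p\ge1$ such that, for every $S\in\sym^n_+$, there is $\beta>0$ with
\[
\langle S,X\rangle\ge\beta\dist(X,\,L_+\cap S^\perp)^p\qquad\text{for all }X\in L_+,\ \|X\|\le1.
\]
\end{definition}

The next result uses only ordinary Jacobians and ignores null sets. Its conclusion therefore does not depend on how a generalized Jacobian is selected.

\begin{proposition}[Slow growth limits semi-smoothness]\label{link}
Let $\C$ be closed, and let $\gamma\in(0,1]$ satisfy $1+1/\gamma<\kappa(L)$. Then there is $\bar z\in\C$ such that
\begin{equation}\label{ratio}
\frac{\|\Pi_\C(z)-\Pi_\C(\bar z)-\Pi_\C'(z)(z-\bar z)\|}{\|z-\bar z\|^{1+\gamma}}
\end{equation}
is not essentially bounded on any neighborhood of $\bar z$. In particular, $\gamma(\C)\le1/(\kappa(L)-1)$ whenever $\kappa(L)>1$.
\end{proposition}

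\begin{proof}
Suppose there is no such point. Fix $S\in\sym^n_+$, put $\bar z=MS$, and let \eqref{ratio} be at most $b$ almost everywhere in the ball of radius $\tau_0$ about $\bar z$. For a unit vector $h$ set $\psi(\tau):=(\Pi_\C(\bar z+\tau h)-\bar z)/\tau$. This function is locally Lipschitz for $\tau>0$. By Fubini's theorem, for almost every $h$ we have $\|\psi'(\tau)\|\le b\tau^{\gamma-1}$ for almost every $\tau\le\tau_0$. Hence
\[
\|\psi(\tau)-\psi(\tau')\|\le(b/\gamma)\tau^\gamma,\qquad 0<\tau'<\tau\le\tau_0,
\]
and by continuity this holds for every unit $h$. If $h$ is tangent to $\C$ at $\bar z$, then $\psi(\tau')\to h$ as $\tau'\to0$, so
\begin{equation}\label{tangent}
\dist(\bar z+\tau h,\C)\le(b/\gamma)\tau^{1+\gamma},\qquad0<\tau\le\tau_0.
\end{equation}

The tangent cone is $F^*$, where $F:=\C^*\cap\bar z^\perp$. Let $y\in\C^*\setminus F$ with $\|y\|\le1$, and let $\delta:=\dist(y,F)\le1$. By Moreau's decomposition, $h:=(\Pi_F(y)-y)/\delta$ is a unit vector in $F^*$ with $\langle y,h\rangle=-\delta$. Since $y$ is nonnegative on $\C$, \eqref{tangent} gives
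\[
\langle y,\bar z\rangle\ge\tau\delta-(b/\gamma)\tau^{1+\gamma}.
\]
Take $\tau=\varepsilon\delta^{1/\gamma}$, where $0<\varepsilon\le\tau_0$ and $(b/\gamma)\varepsilon^\gamma\le1/2$. Then $\langle y,\bar z\rangle\ge\frac\varepsilon2\delta^{1+1/\gamma}$. Since $\langle y,\bar z\rangle=\langle M^*y,S\rangle$ and $M^*F=L_+\cap S^\perp$, we obtain $\kappa(L)\le1+1/\gamma$, a contradiction.
\end{proof}

\subsection{Chains}

\begin{definition}[Chain of length $d$]\label{def_chain}
We say that $L$ \emph{has a chain of length $d\ge1$} if there are a subspace $R\subset\R^n$, a nonzero $u\in R$, a number $\varepsilon>0$, and vectors $w_1,\dots,w_d$, linearly independent modulo $R$, such that, with $w_0:=0$:
\begin{itemize}
\item[(C1)] $L_+$ contains a matrix $X_0$ with range $R$;
\item[(C2)] for $1\le j\le d$, $L$ contains $X_j=\varepsilon w_{j-1}w_{j-1}^T+u\vee w_j+Z_j$ for some $Z_j\in\sym(R)$;
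\item[(C3)] $L_+\cap\sym(W)\subset\sym(R)$, where $W:=R+\spa\{w_1,\dots,w_{d-1}\}$.
\end{itemize}
The set of such $L\in\G$ is denoted by $\B_d$. It is semialgebraic by the Tarski--Seidenberg theorem.
\end{definition}

\begin{lemma}[A chain forces slow growth]\label{chain}
If $L\in\B_d$ contains a positive definite matrix, then $\kappa(L)\ge2^d$.
\end{lemma}

\begin{proof}
Scale $X_0$ so that $X_0\succeq2d\,uu^T$, and choose $\hat X\in L$ with $\hat X\succeq w_dw_d^T$. For $t>0$ put $t_1=t$, $t_{j+1}=t_j^2/\varepsilon$, and
\[
X(t):=X_0+\sum_{j=1}^dt_jX_j+t_d^2\hat X\in L .
\]
For small $t$,
\[
X(t)\succeq\Bigl(\tfrac12X_0+\sum_{j=1}^dt_jZ_j\Bigr)+\sum_{j=1}^d(u+t_jw_j)(u+t_jw_j)^T\succeq0 .
\]
Let $S\succeq0$ have kernel $W$. It is orthogonal to $X_0,\dots,X_d$, so $\langle S,X(t)\rangle=O(t_d^2)=O(t^{2^d})$. By (C3), $L_+\cap S^\perp\subset\sym(R)$. Since $X(t)=X_0+tX_1+O(t^2)$ and $X_1\notin\sym(R)$, the distance from $X(t)$ to $L_+\cap S^\perp$ is at least a positive multiple of $t$. Scaling the curve into the unit ball completes the proof.
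\end{proof}

For example, the $3\times3$ Hankel matrices have a chain of length two, with $(u,w_1,w_2)$ the canonical basis. Here $k=1$ and $\C$ is the cone of nonnegative binary quartics, so this cone has $\gamma(\C)\le1/3$.

Every $L\in\overline{\B_d}$ has $L_+\neq\{0\}$, by (C1) and compactness. Theorem~\ref{frontier} and Lemmas~\ref{alternative} and~\ref{chain} therefore give the following principle, which allows us to perturb $L$ freely while building a chain.

\begin{lemma}[Closure principle]\label{closure}
Almost every $L\in\overline{\B_d}$ satisfies $\kappa(L)\ge2^d$.
\end{lemma}

\section{Growth Exponents for Almost Every Mapping}\label{sec_generic}

\subsection{Kernels of small dimension}

When $n$ is large compared with $k$, a chain can be found by solving linear equations.

\begin{theorem}[Lower bound for small kernels]\label{small}
Let $\rho,\ell\ge1$ be integers and put $e:=k+1-T_\rho$. Assume that
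\[
\ell\le e\qquad\text{and}\qquad e+(\ell+1)(\rho+\ell)\le n .
\]
Then almost every $L\in\G$ such that $L_+$ contains a nonzero matrix of rank at most $\rho$ satisfies $\kappa(L)\ge2^{\ell+1}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{closure}, it suffices to show that every such $L$ lies in $\overline{\B_{\ell+1}}$. In doing so we may perturb $L$ arbitrarily slightly.

\medskip\noindent\textbf{(i) Normalization.}
Let $R$ have dimension $\rho$ and contain the range of the given matrix. Add a small multiple of $P_R$ to that matrix and move $L$ with it. This gives $X_0\in L_+$ with range $R$. Since $T_\rho-1\le k$, a further perturbation among the subspaces containing $X_0$ gives $L\cap\sym(R)=\R X_0$. Then $L^\perp\cap\sym(R)^\perp$ has dimension $e$. Take a basis $A_1,\dots,A_e$ of it, and extend it to a basis $A_1,\dots,A_k$ of $L^\perp$.

\medskip\noindent\textbf{(ii) Choice of the vectors.}
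Fix a unit vector $u\in R$. Choose orthonormal $w_1,\dots,w_{\ell+1}\in R^\perp$ one after another, so that
\begin{align}
u^TA_iw_j&=0 &&(i\le e,\ j\le\ell+1),\label{lin1}\\
A_iw_j&\perp R+\spa\{w_1,\dots,w_{j-1}\} &&(i,j\le\ell).\label{lin2}
\end{align}
Including orthogonality, each vector is subject to fewer than $e+(\ell+1)(\rho+\ell)$ homogeneous linear equations, so the choice is possible. Put $q_{ij}:=w_j^TA_iw_j$. By adding a common small multiple of $w_iw_i^T$ to each $A_i$, $i\le\ell$, we may assume that $(q_{ij})_{i,j\le\ell}$ is invertible. This preserves all the properties above.

\medskip\noindent\textbf{(iii) The chain.}
For small $\varepsilon>0$ let
\[
A_i^\varepsilon:=A_i-\frac\varepsilon2\sum_{j=1}^\ell q_{ij}\,u\vee w_{j+1}\quad(i\le e),\qquad A_i^\varepsilon:=A_i\quad(i>e).
\]
Let $L^\varepsilon$ be the orthogonal complement of these matrices. Then $L^\varepsilon\to L$ and $X_0\in L^\varepsilon$. The restrictions of the $A_i$ to $\sym(R)$ have not changed, so
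\[
L^\varepsilon+\sym(R)=\{A_1^\varepsilon,\dots,A_e^\varepsilon\}^\perp .
\]
By \eqref{lin1}, this space contains $u\vee w_1$ and $\varepsilon w_jw_j^T+u\vee w_{j+1}$ for $j\le\ell$. This proves (C2).

Now let $X\in L^\varepsilon_+\cap\sym(W)$, where $W=R+\spa\{w_1,\dots,w_\ell\}$. By \eqref{lin2},
\[
0=\langle A_i^\varepsilon,X\rangle=\sum_{j=1}^\ell q_{ij}\bigl(w_j^TXw_j-\varepsilon u^TXw_{j+1}\bigr),\qquad i\le\ell .
\]
Hence $w_j^TXw_j=\varepsilon u^TXw_{j+1}$ for all $j\le\ell$. Since $Xw_{\ell+1}=0$ and $X\succeq0$, backward induction gives $Xw_j=0$ for all $j$. Thus $X\in\sym(R)$, which is (C3).
\end{proof}

\begin{corollary}[Generic failure of strong semi-smoothness]\label{third}
Let $n\ge3r+3$, which holds if $1\le k\le(n-3)^2/18$. For almost every $M$, either $\C=\R^m$, or $\kappa(L)\ge4$ and $\gamma(\C)\le1/3$.
\end{corollary}

\begin{proof}
If $L_+\ne\{0\}$, the affine space $\{X\in L:\Tr X=1\}$ has codimension $k+1\le T_{r+1}$. Theorem~\ref{barvinok} gives a nonzero matrix of rank at most $r$ in $L_+$. Apply Theorem~\ref{small} with $\rho=r$ and $\ell=1$, noting that $1\le e\le r+1$. Then use Lemma~\ref{alternative} and Proposition~\ref{link}.
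\end{proof}

\subsection{Kernels of large dimension}

If $k$ is of order $n^2$, Theorem~\ref{small} gives only chains of bounded length. For this range we first reduce the existence of a chain to an excess of dimension.

\begin{lemma}[Excess dimension yields a chain]\label{excess}
Let $R\subset\R^n$ have dimension $r-d\ge1$, where $d\geq1$. Suppose that $L\cap\sym(R)$ has dimension at least $d+1$ and contains a nonzero positive semidefinite matrix. Then $L\in\overline{\B_d}$.
\end{lemma}

\begin{proof}
Take linearly independent $Y_0,\dots,Y_d\in L\cap\sym(R)$ with $Y_0\succeq0$. Take a unit vector $u\in R$ and orthonormal $w_1,\dots,w_d\in R^\perp$. With $w_0=0$ and small $\delta>0$, set
\[
Y_0^\delta:=Y_0+\delta P_R,\qquad Y_j^\delta:=Y_j+\delta(w_{j-1}w_{j-1}^T+u\vee w_j)\quad(1\le j\le d).
\]
Let $\Xi$ be the span of these matrices. There are $L^\delta\in\G$ containing $\Xi$ with $L^\delta\to L$. They satisfy (C1) and (C2) with $\varepsilon=1$ and $X_j=Y_j^\delta/\delta$.

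The space $W$ in (C3) has dimension $r-1$, so $\dim\sym(W)\le k$. In $\sym^n/\Xi$, a generic subspace of codimension $k$ therefore meets the image of $\sym(W)$ trivially. Hence we may also arrange that
\[
L^\delta\cap\sym(W)=\Xi\cap\sym(W)=\spa\{Y_0^\delta,\dots,Y_{d-1}^\delta\}.
\]
Let $X$ belong to this span, and let $j$ be the largest index with a nonzero coefficient. If $j\ge1$, then $w_j^TXw_j=0$ and $u^TXw_j\ne0$, so $X$ is not positive semidefinite. This proves (C3).
\end{proof}

The subspace $R$ will come from the next lemma, which holds for all real matrices.

\begin{lemma}[Real subspaces with a small joint image]\label{topology}
Let $\rho,b,h,t$ be positive integers and let $s:=2ht$. Let $B_1,\dots,B_\rho$ be real $e\times n'$ matrices, where
\begin{equation}\label{topcond}
e\le\rho s+2b\rho-2h,\qquad n'\ge s+2b\lceil\rho/t\rceil .
\end{equation}
Then there is a subspace $V\subset\R^{n'}$ of dimension $s$ with $\dim(B_1V+\dots+B_\rho V)\le\rho s-2h$.
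\end{lemma}

\begin{proof}
Appending zero rows, we may assume that the first inequality is an equality. Put $g:=b\rho$.

\medskip\noindent\textbf{(i) A system of equations.}
We seek nonzero $y_1,\dots,y_g\in\mathbb C^e$ and $v_1,\dots,v_{ht}\in\mathbb C^{n'}$ such that
\begin{equation}\label{system}
\begin{aligned}
&y_i^Ty_i=0,\qquad y_i^Ty_{i'}=y_i^T\bar y_{i'}=0\quad(i<i'),\\
&v_j^Tv_j=0,\qquad v_j^Tv_{j'}=v_j^T\bar v_{j'}=0\quad(j<j'),\\
&y_i^TB_av_j=y_i^TB_a\bar v_j=0\quad(\text{all }i,j,a).
\end{aligned}
\end{equation}
The first line says that the real and imaginary parts of the $y_i$ are nonzero and pairwise orthogonal. They span a real space $Y$ of dimension $2g$. Likewise, the $v_j$ give a real space $V$ of dimension $s$. The third line says that $B_aV\perp Y$ for every $a$. Since $e-2g=\rho s-2h$, a solution proves the lemma.

\medskip\noindent\textbf{(ii) Its top Chern class.}
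Each expression in \eqref{system} is a continuous section of a complex line bundle over $(\mathbb{CP}^{e-1})^g\times(\mathbb{CP}^{n'-1})^{ht}$. The cohomology ring of this product is $\mathbb Z[\xi_i,\eta_j]/(\xi_i^e,\eta_j^{n'})$, where $\xi_i,\eta_j$ are the hyperplane classes. Conjugation changes the sign of a first Chern class. For instance, the two expressions in the third line have classes $\xi_i+\eta_j$ and $\xi_i-\eta_j$.

Put $\alpha_i:=\xi_i^2$ and $\beta_j:=-\eta_j^2$, and write $\Delta$ for the Vandermonde product. The top Chern class of the direct sum of all the line bundles is
\begin{equation}\label{chern}
\pm\prod_i2\xi_i\,\prod_j2\eta_j\cdot\Delta(\alpha)\,\Delta(\beta)\,P,\qquad P:=\prod_{i,j}(\alpha_i+\beta_j)^\rho .
\end{equation}
If this class is nonzero, then every section of the sum has a zero, and \eqref{system} is solvable.

\medskip\noindent\textbf{(iii) The class is nonzero.}
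We use standard properties of Schur polynomials $s_\lambda$; see \cite[Ch.~I, \S\S3--5, 9]{Mac}. Write $(a^j)$ for the partition with $j$ parts equal to $a$. Littlewood--Richardson coefficients are nonnegative, and $s_\lambda s_\mu$ contains both $s_{\lambda+\mu}$ and $s_{\lambda\cup\mu}$.

Let $\lambda:=((\rho ht-h)^g)$. By the dual Cauchy identity, the coefficient of $s_\lambda(\alpha)$ in $P$ is $s_{(g^h)}(\beta,\dots,\beta)$, with the variables $\beta$ repeated $\rho$ times. The partition $(g^h)$ is the sum of $\rho$ copies of $(b^h)$. The expansion of a Schur polynomial in several sets of variables therefore shows that
\[
s_{(g^h)}(\beta,\dots,\beta)-s_{(b^h)}(\beta)^\rho
\]
is a nonnegative combination of Schur polynomials in $\beta$. Split the $\rho$ factors $s_{(b^h)}$ into $\lceil\rho/t\rceil$ groups of at most $t$ factors. Take unions of partitions within each group, and add the results. This shows that $s_{(b^h)}^\rho$ contains some $s_\nu$, where $\nu$ has at most $ht$ parts and $\nu_1=b\lceil\rho/t\rceil$.

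Hence $s_\lambda(\alpha)s_\nu(\beta)$ has a positive coefficient in $P$. This coefficient is also that of
\[
\prod_i\alpha_i^{\lambda_i+g-i}\prod_j\beta_j^{\nu_j+ht-j}
\]
in $\Delta(\alpha)\Delta(\beta)P$. In the corresponding monomial of \eqref{chern}, each $\xi_i$ has degree at most $2(\lambda_1+g)-1=e-1$, and each $\eta_j$ has degree at most $2(\nu_1+ht)-1\le n'-1$. So the monomial survives in the cohomology ring.
\end{proof}

\begin{theorem}[Lower bound for large kernels]\label{large}
Let $1\le\rho_0<r$, and let $d\ge2$ be an even integer with
\[
36\,dr\le(r-\rho_0)^2\qquad\text{and}\qquad16\,d^3r\le(n-r)^2 .
\]
Then almost every $L\in\G$ such that $L_+$ contains a nonzero matrix of rank at most $\rho_0$ satisfies $\kappa(L)\ge2^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{closure}, it suffices to verify the hypothesis of Lemma~\ref{excess} for every such $L$. Set
\[
x:=\sqrt{dr},\qquad t:=\lfloor\sqrt{r/d}\rfloor,\qquad s:=dt,\qquad\rho:=r-s-d,\qquad a:=s+d+1 .
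\]
The first assumption gives $r\ge36d$. Hence $12\le6d\le x\le r/6$ and $t\ge\frac67\sqrt{r/d}$. It follows that
\begin{equation}\label{estimates}
a\le\tfrac54x,\qquad\rho\ge\max\{\rho_0,\tfrac34r\},\qquad T_a\le\tfrac56x^2\le\tfrac{10}9d\rho,\qquad\lceil\rho/t\rceil\le\tfrac54x .
\end{equation}

Let $R_1$ be a subspace with basis $u_1,\dots,u_\rho$ that contains the range of the given matrix. Let $d_1:=\dim(L\cap\sym(R_1))\ge1$. If $d_1\ge d+1$, then any $R\supset R_1$ of dimension $r-d$ will do. Otherwise consider the quotient $\sym^n/(L+\sym(R_1))$. Since $k<T_{r+1}=T_{\rho+a}$, its dimension $e$ satisfies
\[
e=k-T_\rho+d_1\le a\rho+T_a+d\le\rho s+3d\rho-d,
\]
where we used \eqref{estimates} and $d+1\le\frac32d$. Also $n':=\dim R_1^\perp$ satisfies
\[
n'\ge s+(n-r)\ge s+4dx\ge s+3d\lceil\rho/t\rceil .
\]
These are the conditions \eqref{topcond} with $h=d/2$ and $b=3d/2$.

Let $B_i$ send $v\in R_1^\perp$ to the class of $u_i\vee v$ in the quotient. Lemma~\ref{topology} gives $V\subset R_1^\perp$ of dimension $s$ such that the image of $R_1\vee V$ has dimension at most $\rho s-d$. The space $R_1\vee V$ has dimension $\rho s$ and meets $\sym(R_1)$ trivially. Thus $L\cap\sym(R_1+V)$ has dimension at least $d_1+d\ge d+1$, and we take $R=R_1+V$.
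\end{proof}

\subsection{Upper bounds}

We now show that the preceding lower bounds cannot be improved beyond $\min\{k,\sqrt n\}$ in the exponent.

\begin{theorem}[Upper bounds on the growth exponent]\label{upper}
Every $L\in\G$ satisfies $\kappa(L)\le2^{k+1}$, and almost every $L\in\G$ satisfies $\kappa(L)\le2^{6\sqrt n+7}$.
\end{theorem}

\begin{proof}
Let $S\succeq0$. If $S=0$ or $L_+\cap S^\perp=\{0\}$, the inequality in Definition~\ref{def_kappa} holds with $p=1$. Otherwise take a shortest reduction sequence for $L$ starting at $W_0=\Ker(S)$. Let $\sigma$ be its length; then $W_\sigma\ne\{0\}$. Placing $S$ in front gives a reduction sequence for $L\cap S^\perp$ starting at $\R^n$. On $L$, the distance to $L\cap S^\perp$ is at most a constant times $|\langle S,\cdot\rangle|$. By Theorem~\ref{sturm}, the exponent $2^{\sigma+1}$ is admissible for $S$. The $A_i$ are independent, so $\sigma\le k$. It remains to prove that $\sigma\le6\sqrt n+6$ for all $S$, if $L$ lies outside a null set.

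\medskip\noindent\textbf{(i) Minimality gives matrices in $L$.}
Let $1\le i<\sigma$ and $E:=W_i\vee W_{i-1}$. Then $A_i\in L^\perp\cap E^\perp$. We claim that $L\cap E\not\subset\sym(W_i)$.

Otherwise $A':=P_{W_i}A_{i+1}P_{W_i}$ is orthogonal to $L\cap E$, so there is $A''\in L^\perp$ with $A''-A'\in E^\perp$. Split $W_{i-1}$ orthogonally into $W_i$ and its complement. In this splitting $A''$ is block diagonal with first block $A'$, while $A_i$ is block diagonal with first block zero and second block positive definite. For large $\tau$, the form $A''+\tau A_i$ is then positive semidefinite on $W_{i-1}$ with null space $W_{i+1}$. This shortens the sequence, a contradiction.

Reverse the numbering by putting $U_j:=W_{\sigma-j}$ and $u_j:=\dim U_j$ for $1\le j\le\sigma$. For $j<\sigma$ put $E_j:=U_j\vee U_{j+1}$ and $N_j:=\dim E_j$. Since $E_j\subset\sym(U_{j+1})\subset E_{j+1}$, we have found independent matrices, one in each $L\cap E_j$. We also have independent matrices, one in each $L^\perp\cap E_j^\perp$. Moreover, $N_j=T_{u_j}+u_j(u_{j+1}-u_j)$, so
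\begin{equation}\label{gaps}
N_j-N_l\ge N_j-T_{u_{l+1}}\ge\tfrac12(u_j-u_{l+1})u_{j+1},\qquad l<j .
\end{equation}

\medskip\noindent\textbf{(ii) Counting dimensions.}
Fix the dimensions $u_j$ and an interval $I\subset\{1,\dots,\sigma-1\}$ with last element $J$. Flags ending at $U_{J+1}$ depend on at most $nu_{J+1}$ parameters. Containing $|I|$ given independent matrices is a condition of codimension $|I|k$ on $L$, and of codimension $|I|(T_n-k)$ on $L^\perp$. There are finitely many choices of dimensions and intervals. Thus, for $L$ outside one null set, the matrices in (i) can exist only if
\begin{equation}\label{count}
\sum_{j\in I}(k-N_j)\le nu_{J+1}\qquad\text{and}\qquad\sum_{j\in I}(N_j-k)\le nu_{J+1}
\end{equation}
for every $I$.

\medskip\noindent\textbf{(iii) Bounding the length.}
The $N_j$ increase. Let $a$ be the number of indices with $N_j\le k$. If $a\ge2$, the first inequality in \eqref{count} and \eqref{gaps} give
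\[
nu_{a+1}\ge\sum_{l<a}(N_a-N_l)\ge\tfrac14(a-1)(a-2)u_{a+1}.
\]
Hence $a\le2\sqrt n+2$.

Put $b:=\sigma-a-2$ and $J_0:=\lceil3\sqrt n\rceil+1$. We show that $b\le J_0+\sqrt n$, and may assume $b\ge J_0$. Let $v_i:=u_{a+2+i}$ for $0\le i\le b$. Since $N_{a+1}>k$, the second inequality in \eqref{count} and \eqref{gaps} give
\[
z_J:=\frac1{2n}\sum_{i=0}^{J-1}(v_i-v_0)v_{i+1}\le v_J,\qquad1\le J\le b .
\]
From $v_i-v_0\ge i$ and $v_{i+1}\ge\max\{v_0,i+1\}$ we get $z_{J_0}\ge\max\{2v_0,4\sqrt n\}$. For $J_0\le J<b$ it follows that $v_J-v_0\ge z_J/2$, so
\[
z_{J+1}-z_J\ge\frac{z_Jz_{J+1}}{4n},\qquad\text{that is,}\qquad\frac1{z_J}-\frac1{z_{J+1}}\ge\frac1{4n}.
\]
Summing gives $b-J_0\le4n/z_{J_0}\le\sqrt n$. Therefore $\sigma=a+b+2\le6\sqrt n+6$.
\end{proof}

\begin{remark}
Some rank hypothesis is needed for exponential lower bounds that hold almost everywhere. Let $k=T_r$, and let $L^0$ consist of the block matrices with $X_{11}=\tau\Id_r$ and $\Tr X_{22}=\tau$ for some $\tau\in\R$. It contains a positive definite matrix. We claim that $\kappa\le4$ on a neighborhood of $L^0$.

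Otherwise there are subspaces tending to $L^0$ with reduction sequences of length at least two that end in a nonzero space. Passing to the limit gives a nonzero $X\in L^0_+$ and a two-dimensional space of $A\in(L^0)^\perp$ with $XAX=0$. The block $A_{22}$ is a multiple of the identity and $A_{12}=0$, so some nonzero $A$ in this space has only the block $A_{11}$. Then $\tau^2A_{11}=0$ with $\tau>0$, a contradiction. In particular, the value $4$ in Corollary~\ref{third} is attained on a set of positive measure for arbitrarily large $k$.
\end{remark}

\section{Gaussian Mappings and the Semi-smooth Newton Method}\label{sec_gauss}

\subsection{Feasible matrices of low rank}

In this section $c,C$ denote positive absolute constants that may change from line to line.

\begin{lemma}[Low rank in a random spectrahedron]\label{lowrank}
There is $c_0\in(0,\frac12]$ such that, for uniform $L\in\G$, the following holds with probability at least $1-Ce^{-cn}$.
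\begin{enumerate}
\item If $k\le c_0n$, then $L_+$ contains a matrix of rank one.
\item If $k>c_0n$ and $L_+\ne\{0\}$, then $r\le0.72\,n$ and $L_+$ contains a nonzero matrix of rank at most $0.97\,r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Write $L=\{A_1,\dots,A_k\}^\perp$, where $A_1,A_2,\dots$ are independent standard Gaussian elements of $\sym^n$.

\medskip\noindent\textbf{(i)}
Let $\Phi(v):=(v^TA_iv)_{i\le k}$ and fix a unit vector $v_0$. For $v\perp v_0$ we have
\[
\Phi(v_0+v)=\Phi(v_0)+Bv+\Phi(v).
\]
Here $\Phi(v_0)$ is standard Gaussian and $B$ is a $k\times(n-1)$ matrix with independent $N(0,2)$ entries. For unit $y$ and $v$, the variable $\langle y,\Phi(v)\rangle$ is $N(0,1)$. The usual net argument and Gaussian singular value bounds \cite{Ver} give an absolute constant $C_1$ such that, for small $c_0$, with probability at least $1-Ce^{-cn}$,
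\[
\|\Phi(v)\|\le C_1\sqrt n\,\|v\|^2\ \text{ for all }v,\qquad\|\Phi(v_0)\|\le\frac{\sqrt n}{4C_1},
\]
and $B$ has a right inverse $B^+$ of norm at most $n^{-1/2}$. Then $v\mapsto-B^+(\Phi(v_0)+\Phi(v))$ maps the ball of radius $1/(2C_1)$ in $v_0^\perp$ into itself. Brouwer's theorem gives a fixed point $v$. It satisfies $\Phi(v_0+v)=0$, that is, $(v_0+v)(v_0+v)^T\in L$.

\medskip\noindent\textbf{(ii)}
Let $q:=\min\{n,\lceil2.04\sqrt k\rceil\}$, so that $T_q\ge k>c_0n$. Replace each $A_i$ by its leading $q\times q$ block. By symmetry, the squared positive eigenvalues of a standard Gaussian $G\in\sym^q$ have expected sum $T_q/2$. Hence $\omega(\sym^q_+)^2\le T_q/2$. Consider also the cone
\[
\mathcal D:=\{S+\tau\Id:\ S\in\sym^q_+,\ \rank S\le q/3,\ \tau\ge0\}.
\]
An element of $\mathcal D$ of norm at most one has $\|S\|\le1$ and $\tau\sqrt q\le1$. With eigenvalues in decreasing order, this gives
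\[
\omega(\mathcal D)\le\Bigl(\mathbb E\sum_{i\le q/3}\max\{\lambda_i(G),0\}^2\Bigr)^{1/2}+1 .
\]
By the semicircle law, the eigenvalues with $q/3<i\le2q/5$ contribute a fixed positive fraction of the expected sum $T_q/2$. So there is an absolute $\theta\in(0,0.01]$ with $\omega(\mathcal D)^2\le(\frac12-2\theta)T_q$ for large $q$.

Let $k^*$ be the first $j$ for which $\{A_1,\dots,A_j\}^\perp\cap\sym^q_+=\{0\}$. Equivalently, it is the first $j$ for which $\spa\{A_1,\dots,A_j\}$ contains a positive definite matrix. Three applications of Theorem~\ref{gordon} show that, with probability at least $1-Ce^{-cT_q}$,
\begin{equation}\label{threshold}
|k^*-\tfrac12T_q|\le\theta T_q,\qquad\spa\{A_i:i\le(\tfrac12+\theta)T_q\}\cap\mathcal D=\{0\}.
\end{equation}
Assume \eqref{threshold} and $L_+\ne\{0\}$. Then $k<k^*$. This is immediate if $q=n$, and otherwise $k^*\ge0.49\,T_q>k$. In particular, $k\le0.51\,T_n$, so $r\le0.72\,n$.

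The set
\[
\Sigma:=\{X\in\sym^q_+:\Tr X=1,\ \langle A_i,X\rangle=0\text{ for }i<k^*\}
\]
is nonempty, convex and compact. By Lemma~\ref{alternative}, it almost surely contains a positive definite matrix. The function $\langle A_{k^*},\cdot\rangle$ has no zero on $\Sigma$, and we may assume that it is positive there. Let $X$ be a minimizer and $\tau>0$ the minimum. Semidefinite duality gives $S\succeq0$ with $SX=0$ and $S+\tau\Id\in\spa\{A_1,\dots,A_{k^*}\}$. By \eqref{threshold}, $\rank S>q/3$. Hence
\[
\rank X<\tfrac23q\le1.36\sqrt k+1\le0.97\,r
\]
for large $n$. Padded with zeros, $X$ belongs to $L_+$.
\end{proof}

\subsection{The typical order of semi-smoothness}

We can now prove the main result. Put
\[
D(n,k):=\min\{k,\ n^{1/2},\ n^{2/3}k^{-1/6}\}\ \ge\ \min\{k,n^{1/3}\}.
\]

\begin{theorem}[Typical generalized simplicial cones]\label{main}
Let $1\le k<T_n$, let $M:\sym^n\to\R^m$ be standard Gaussian with $m=T_n-k$, and let $\C=M\sym^n_+$. With probability at least $1-Ce^{-cn}$, either $\C=\R^m$, or $\C$ is closed and pointed and
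\[
\gamma(\C)\le2^{-cD(n,k)},\qquad cD(n,k)\le\log_2\kappa(L)\le\min\{k+1,\ 6\sqrt n+7\}.
\]
If $k\le\sqrt n-2$, then with the same probability
\[
\kappa(L)=2^{k+1}\qquad\text{and}\qquad\gamma(\C)\le\frac1{2^{k+1}-1}.
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. The uniform law on $\G$ ignores the null sets of the preceding sections. Work on the event of Lemma~\ref{lowrank}, and suppose that $\C\ne\R^m$. By Lemma~\ref{alternative}, $L_+\ne\{0\}$ and $\C$ is closed and pointed. The upper bound on $\kappa(L)$ is Theorem~\ref{upper}.

\medskip\noindent\textbf{Case 1:} $k\le c_0n$.
Apply Theorem~\ref{small} with $\rho=1$, $e=k$ and $\ell=\min\{k,\lfloor\sqrt{n/2}\rfloor-1\}$. It gives $\kappa(L)\ge2^d$ with $d=\ell+1$.

\medskip\noindent\textbf{Case 2:} $k>c_0n$.
Apply Theorem~\ref{large} with $\rho_0=\lfloor0.97r\rfloor$. Since $n-r\ge0.28\,n$, it gives $\kappa(L)\ge2^d$ for some $d\ge2$ with
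\[
d\ge c\min\{r,(n^2/r)^{1/3}\}.
\]
Here $c\sqrt n\le r\le\sqrt{2k}$, so $d\ge cn^{2/3}k^{-1/6}$.

\medskip
In both cases $d-1\ge cD(n,k)$, and Proposition~\ref{link} gives $\gamma(\C)\le1/(2^d-1)\le2^{-(d-1)}$.

Finally, let $k\le\sqrt n-2$. Lemma~\ref{lowrank} provides a matrix of rank one in $L_+$, so $\C\neq\R^m$. Theorem~\ref{small} applies with $\rho=1$ and $\ell=k$, because $k+(k+1)^2\le n$. Together with Theorem~\ref{upper}, it gives $\kappa(L)=2^{k+1}$.
\end{proof}

The alternative $\C=\R^m$ follows the known phase transition \cite{ALMT}. For fixed $\theta>0$, its probability tends to $0$ if $k\le(\frac12-\theta)T_n$, and to $1$ if $k\ge(\frac12+\theta)T_n$.

\subsection{Consequence for the Newton step}

The loss of semi-smoothness is visible for strongly convex quadratic objectives, where the Newton systems are uniformly well conditioned.

\begin{corollary}[Failure of higher-order estimates]\label{newton}
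Let $\C$ be closed and let $\gamma\in(0,1]$ satisfy $1+1/\gamma<\kappa(L)$. Then there is $\bar z\in\C$ with the following property. Let $Q$ be positive definite with $Q-\Id$ invertible, and let $f(x)=\frac12\langle x-\bar z,Q(x-\bar z)\rangle$. Then $\bar z$ solves \eqref{normal}, and the generalized Jacobians of \eqref{normal} and their inverses are uniformly bounded. Nevertheless, for every $\beta>0$, every neighborhood of $\bar z$ contains a set of positive measure on which the Newton step $z\mapsto z^+$ satisfies
\[
\|z^+-\bar z\|>\beta\|z-\bar z\|^{1+\gamma}.
\]
For the cones $\C\ne\R^m$ on the event of Theorem~\ref{main}, this applies to every $\gamma\in(2^{-cD(n,k)},1]$.
\end{corollary}

\begin{proof}
Take $\bar z$ from Proposition~\ref{link}. The left side of \eqref{normal} is $(Q-\Id)(\Pi_\C(z)-\bar z)+z-\bar z$. Its generalized Jacobians are $J=QV+\Id-V$ with $V\in\partial_C\Pi_\C(z)$, and such $V$ are symmetric with $0\preceq V\preceq\Id$. For any $V$ with these bounds, $Jh=0$ implies
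\[
\langle Vh,QVh\rangle+\langle Vh,(\Id-V)h\rangle=0.
\]
Both terms are nonnegative, so $Vh=0$ and then $h=0$. Compactness gives uniform bounds on $J$ and $J^{-1}$. Finally,
\[
z^+-\bar z=-J^{-1}(Q-\Id)\bigl(\Pi_\C(z)-\Pi_\C(\bar z)-V(z-\bar z)\bigr).
\]
The semialgebraic map $\Pi_\C$ is $C^1$ near almost every $z$, and there $V=\Pi_\C'(z)$. The claim follows from Proposition~\ref{link}.
\end{proof}

\section{Concluding Remarks}

Strong semi-smoothness of the projection onto a linear image of the semidefinite cone cannot be recovered by assuming that the mapping is generic. For a typical mapping with a kernel, some objective on the dual spectrahedron has exponentially slow growth, and the order of semi-smoothness is exponentially small. For small kernels, the typical growth exponent equals the worst-case one.

These results concern the worst point of a typical cone. They are consistent with the regularity of programs whose objective is also generic. Likewise, Corollary~\ref{newton} rules out the usual one-step estimate on a neighborhood of the solution, but does not say that every Newton sequence is slow.

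Two questions remain. When $k$ is of order $n^2$, our bounds place $\log_2\kappa(L)$ between multiples of $n^{1/3}$ and $n^{1/2}$, and a dimension count suggests that the latter is correct. Also, the sharpness statements concern $\kappa(L)$. We have bounded $\gamma(\C)$ only from above, and its typical value may be smaller still.

\end{document}
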